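# BARRIER TRAJECTORIES AS EIGENVALUES, AND THE REACH OF EXTRAPOLATION

Claude

*Autonomous unpublished manuscript*

**Abstract**

At a regular solution a degenerate constraint can be reversed without moving the solution, so $d$ such constraints give $2^d$ log barrier trajectories with a common end point. We ask how these are related. For a strictly convex quadratic programme with $m$ linearly independent constraints, degenerate or not, we show that the trajectories for the $2^m$ orientations of the constraints are the joint eigenvalues of explicit symmetric matrices, affine in the square root of the barrier parameter $r$. A local version holds for analytic nonlinear problems. For the quadratic programme it follows that, for given constraint normals and on average over orientations, total degeneracy maximizes every convex function of the error. The mean square error in a fixed direction is at most $c_mr$, with best constant $c_m\sim(2m/\pi)^{1/2}$. If the normals have bounded condition number then, at any given $r$ and for all but a vanishing fraction of orientations, extrapolation converges over a relative distance of order $(\log m)^{-1/2}$, however close the problem is to degeneracy. This order is best possible. For an individual orientation the distance can be $O(m^{-1/2})$.

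## 1. Introduction

We are concerned with the problem

$$\min f(x)\quad\text{subject to}\quad g_i(x)\geqslant0,\quad i=1,\ldots,m, \tag{1.1}$$

and with the minimizers of the barrier function $B=f-r\sum\log g_i$. These satisfy

$$\nabla f(x)=\sum_i u_i\nabla g_i(x),\qquad u_ig_i(x)=r,\quad i=1,\ldots,m. \tag{1.2}$$

A Kuhn–Tucker point is *regular* if the active gradients are linearly independent and the Hessian of the Lagrangian is positive definite on the subspace annihilated by the gradients with positive multipliers. An active constraint is *degenerate* if its multiplier vanishes.

At a regular solution without degenerate constraints the trajectory is smooth in $r$ [7]. Jittorntrum and Osborne [9] showed that degeneracy makes the error of exact order $r^{1/2}$. They measured nearness to degeneracy by the ratio $\gamma$ of the largest to the smallest scaled active multiplier. They estimated the $k$th derivative of the trajectory by $O(\gamma^{2k-1})$ and drew from this a rule for extrapolation. Later work includes analyticity in $r^{1/2}$ for monotone linear complementarity problems [15] and the treatment of dependent gradients [18].

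Two observations in [9] suggest a further question. The first is that a degenerate constraint is redundant. It can therefore be reversed, and with $d$ such constraints there are $2^d$ problems which share a solution and the equations (1.2), but not a trajectory. The second is Lemma A.1 of [9], which expands the Jacobian determinant of (1.2) in $2^d$ terms. How are the $2^d$ trajectories related to each other and to these terms, and what does this imply for extrapolation?

Except in the Appendix, $f$ is a strictly convex quadratic and the $g_i$ are affine with linearly independent gradients. After an affine change of variables, and the removal of variables which enter no constraint, we have

$$f(x)=\tfrac12\|x\|^2,\qquad g_i(x)=a_i^{\mathrm T}x-b_i, \tag{1.3}$$

where $a_1,\ldots,a_m$ is a basis of $\mathbb R^m$. Let $G=(a_i^{\mathrm T}a_j)$, and let $\kappa$ be its spectral condition number. Define linear functions $u_i(x)$ by $x=\sum u_ia_i$, so that $g=Gu-b$. With $t=r^{1/2}$, the system (1.2) becomes

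$$u_i(x)g_i(x)=t^2,\qquad i=1,\ldots,m. \tag{1.4}$$

A dot denotes $d/dt$.

DEFINITION. An *orientation* is a vector $\sigma\in\{-1,1\}^m$. It specifies the problem with constraints $\sigma_ig_i\geqslant0$. The barrier minimizer for this problem is $x^\sigma(t)$, and its solution is $x^\sigma(0)=\lim_{t\downarrow0}x^\sigma(t)$. The average over all orientations is written $\mathrm E$.

By strict convexity, $x^\sigma(t)$ is the unique solution of (1.4) with every $\sigma_ig_i>0$, and it is analytic for $t>0$.

DEFINITION. The problem is *totally degenerate* if $b=0$. Then $x^\sigma(t)=tv^\sigma$, where the vectors $v^\sigma$ depend only on the $a_i$ and satisfy $\|v^\sigma\|^2=m$.

In Section 2 we show that the $x^\sigma(t)$ are the joint eigenvalues of symmetric matrices $D+tV$. The terms of the expansion in [9] are, up to a common factor, the squared components of the eigenvectors. In Section 3 we deduce that the totally degenerate problem dominates all others on average. In Section 4 we use this to locate the singularities which limit extrapolation. The Appendix treats analytic nonlinear problems.

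Section 2 belongs to an established circle of ideas. Varchenko [16, 17] attaches orthogonal eigenvectors of commuting operators to the critical points of a product of powers of affine functions, with squared norms given by Hessians. Kummer and Vinzant [10] give symmetric determinantal representations for reciprocal linear spaces. Differential equations for integrals of a Gaussian times such a product are due to Aomoto [2], and commuting families supported on hypercubes occur in [4]. Identities obtained by summing over all solutions of (1.4) appear in [3, 11, 12]. We have not found elsewhere the explicit matrices used here, or the inequalities of Sections 3 and 4, which are our main results.

Averaging over orientations is a classical model for the simplex method [1], and has been used to bound the total curvature of linear programming trajectories [5, 6]. The standard guarantee for following a trajectory is a relative step of order $m^{-1/2}$ [14]. Longer steps were predicted for linear programmes in [13], using a heuristic assumption of fresh randomness at each iteration. Here the data are fixed and only the orientation is random.

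We make no claim about linear programmes or dependent constraints. The estimates of Section 4 deteriorate with $\kappa$, and the minimizations there are taken to be exact.

## 2. On the trajectories as eigenvalues

For $P\subset\{1,\ldots,m\}$, let $\Pi_P$ be the orthogonal projector on the span of the $a_i$, $i\in P$. Let $\Delta_P$ be the corresponding principal minor of $G$, with $\Delta_\emptyset=1$. Let $x_P$ minimize $f$ subject to $g_i=0$, $i\in P$; it lies in the range of $\Pi_P$. Write $P\triangle j$ for the set obtained by changing the membership of $j$.

For $j\notin P$ define a unit vector $n_{P,j}$ by

$$(I-\Pi_P)a_j=\ell_{P,j}\,n_{P,j},\qquad \ell_{P,j}=(\Delta_{P\triangle j}/\Delta_P)^{1/2}.$$

For $j\in P$ put $n_{P,j}=n_{P\triangle j,j}$ and $\ell_{P,j}=\ell_{P\triangle j,j}$. The vectors $n_{P,j}/\ell_{P,j}$, $j\in P$, form the basis of the range of $\Pi_P$ dual to the $a_j$, $j\in P$. Hence, for every $y$,

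$$\Pi_Py=\sum_{j\in P}\frac{a_j^{\mathrm T}y}{\ell_{P,j}}\,n_{P,j}=\sum_{j\in P}\frac{n_{P,j}^{\mathrm T}y}{\ell_{P,j}}\,a_j. \tag{2.1}$$

For $w\in\mathbb R^m$ define real symmetric matrices, indexed by the sets $P$, by

$$(D_w)_{P,P}=w^{\mathrm T}x_P,\qquad (V_w)_{P,P\triangle j}=w^{\mathrm T}n_{P,j},$$

all other entries being zero. Put

$$H_w(t)=D_w+tV_w. \tag{2.2}$$

Notice that $V_w$ does not depend on $b$, and that $D_w=0$ when $b=0$.

LEMMA 2.1. *Let $t\neq0$ be complex, let $x\in\mathbb C^m$ satisfy* (1.4), *and put*

$$\psi_P(x)=\Delta_P^{1/2}\prod_{i\in P}(u_i/t).$$

*Then $H_w(t)\psi(x)=(w^{\mathrm T}x)\psi(x)$ for every $w$.*

PROOF. No component of $\psi$ vanishes. By (1.4), the ratio $t\psi_{P\triangle j}/\psi_P$ equals $\ell_{P,j}u_j$ if $j\notin P$, and $g_j/\ell_{P,j}$ if $j\in P$. In the second case $g_j=a_j^{\mathrm T}(x-x_P)$. Using $x=\sum u_ja_j$ and (2.1), we obtain

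$$x_P+t\sum_j\frac{\psi_{P\triangle j}}{\psi_P}\,n_{P,j}=x_P+(I-\Pi_P)x+\Pi_P(x-x_P)=x.$$

Multiplication by $\psi_Pw^{\mathrm T}$ gives row $P$ of the assertion. ∎

THEOREM 2.1. *For problem* (1.3) *and $t>0$, the vectors $\psi(x^\sigma(t))$ form an orthogonal basis. The matrices $H_w(t)$, $w\in\mathbb R^m$, commute, and the eigenvalues of $H_w(t)$ are the $2^m$ numbers $w^{\mathrm T}x^\sigma(t)$. On each trajectory the Jacobian $J$ of* (1.2) *with respect to $(x,u)$ satisfies*

$$\det J=\sum_P\Delta_P\prod_{i\in P}u_i\prod_{i\notin P}g_i=\Big(\prod_ig_i\Big)\sum_P\psi_P^2. \tag{2.3}$$

PROOF. The points $x^\sigma(t)$ are distinct, so for some $w$ the numbers $w^{\mathrm T}x^\sigma(t)$ are distinct. The corresponding $2^m$ eigenvectors of the symmetric matrix $H_w(t)$ are then orthogonal. By Lemma 2.1 they diagonalize the whole family.

Block elimination gives $\det J=\det(\operatorname{diag}g+(\operatorname{diag}u)G)$. Expansion in principal minors, together with $u_i/g_i=(u_i/t)^2$, gives (2.3). ∎

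REMARK 2.1. For the single constraint $g=x-b$ we have $H_1(t)=\begin{pmatrix}0&t\\ t&b\end{pmatrix}$. A double eigenvalue splits at first order in $t$, while simple eigenvalues move at second order. These are the two rates $r^{1/2}$ and $r$ of [9]. Near degeneracy is an avoided crossing, and the change of rate occurs when $r$ is of order $b^2$.

REMARK 2.2. The matrix of normalized eigenvectors also has rows of unit length. Since $\|\psi\|^2=\det\nabla^2B$, the rows $\emptyset$ and $\{j\}$ give

$$\sum_\sigma\frac1{\det\nabla^2B}=1,\qquad \sum_\sigma\frac{r\|a_j\|^2}{g_j^2\det\nabla^2B}=1.$$

The first is the Jacobian identity of [3] for independent hyperplanes. Taken together, with $b=0$, $\|a_j\|=1$ and $r=1/m$, they give the case of a basis in Theorem A of [11], from which the strong polarization inequality is deduced there.

## 3. Total degeneracy as the extreme case

The perturbation $V_w$ in (2.2) is itself the matrix of the totally degenerate problem. We exploit this by means of the classical arguments of Schur and Ky Fan, which compare eigenvalues with diagonal entries.

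THEOREM 3.1. *Consider problem* (1.3), *and let $\phi:\mathbb R^m\to\mathbb R$ be convex.*

(i) *For every $b$ and $0\leqslant s<t$,*

$$\mathrm E\,\phi(\dot x^\sigma(t))\leqslant\mathrm E\,\phi(v^\sigma),\qquad \mathrm E\,\phi\Big(\frac{x^\sigma(t)-x^\sigma(s)}{t-s}\Big)\leqslant\mathrm E\,\phi(v^\sigma),$$

*with equality when $b=0$.*

(ii) *If $\phi\geqslant0$, $t$ is not real, and $x_1,\ldots,x_N$ are distinct complex solutions of* (1.4), *then*

$$2^{-m}\sum_{k=1}^N\phi\Big(\frac{\operatorname{Im}x_k}{\operatorname{Im}t}\Big)\leqslant\mathrm E\,\phi(v^\sigma).$$

PROOF. Theorem 2.1 with $b=0$, $t=1$ gives an orthonormal basis $\chi^\tau$ with $V_w\chi^\tau=(w^{\mathrm T}v^\tau)\chi^\tau$. For a complex unit vector $q$ we therefore have

$$q^*V_wq=w^{\mathrm T}v(q),\qquad\text{where}\quad v(q)=\sum_\tau|q^*\chi^\tau|^2v^\tau.$$

Let $q_1,\ldots,q_N$ be orthonormal, and suppose that $N=2^m$ or $\phi\geqslant0$. Jensen's inequality, followed by Parseval's identity or Bessel's inequality, gives

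$$\sum_k\phi(v(q_k))\leqslant\sum_\tau\phi(v^\tau). \tag{3.1}$$

For (i), let $q^\sigma(t)$ be the normalized eigenvectors of Theorem 2.1. Differentiate $w^{\mathrm T}x^\sigma=(q^\sigma)^{\mathrm T}H_wq^\sigma$. The terms in $\dot q^\sigma$ vanish because $q^\sigma$ is a unit eigenvector, and so $\dot x^\sigma=v(q^\sigma)$. Thus (3.1) is the first inequality. The second follows by averaging over $(s,t)$ and using Jensen's inequality again, with a passage to the limit if $s=0$.

For (ii), the vectors $\psi(x_k)$ are linearly independent, since they belong to distinct eigenvalues of some $H_w(t)$. Orthonormalize them in order to obtain $q_1,\ldots,q_N$. In this basis the restriction of each $H_w(t)$ to their span is triangular, with $q_k^*H_w(t)q_k=w^{\mathrm T}x_k$. Both $q_k^*D_wq_k$ and $q_k^*V_wq_k$ are real. Hence $\operatorname{Im}x_k=(\operatorname{Im}t)\,v(q_k)$, and (3.1) applies. ∎

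The next result needs no assumption on $\kappa$.

THEOREM 3.2. *For problem* (1.3), *every $r=t^2>0$ and every unit vector $w$,*

$$\mathrm E\,[f(x^\sigma(t))-f(x^\sigma(0))]=\tfrac12mr, \tag{3.2}$$

$$\mathrm E\,[w^{\mathrm T}(x^\sigma(t)-x^\sigma(0))]^2\leqslant c_mr, \tag{3.3}$$

*where $c_m=\mathrm E|\sigma_1+\cdots+\sigma_m|\sim(2m/\pi)^{1/2}$. For each $m$, no smaller constant is valid for all problems.*

PROOF. Since $V_w$ has zero diagonal,

$$\sum_\sigma(w^{\mathrm T}x^\sigma(t))^2=\operatorname{tr}D_w^2+r\operatorname{tr}V_w^2,$$

and this holds at $t=0$ by continuity. As $w$ runs through an orthonormal basis the numbers $\operatorname{tr}V_w^2$ add up to $\sum_{P,j}\|n_{P,j}\|^2=m2^m$. This proves (3.2).

By Theorem 3.1 the left side of (3.3) is at most $2^{-m}r\operatorname{tr}V_w^2$, with equality if $b=0$. Put $h(P)=\|\Pi_Pw\|^2\in[0,1]$. For $j\notin P$ we have $(w^{\mathrm T}n_{P,j})^2=h(P\triangle j)-h(P)$. As in the usual bound for the total influence of a monotone Boolean function,

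$$\operatorname{tr}V_w^2=2\sum_P(2|P|-m)h(P)\leqslant2\sum_{|P|>m/2}(2|P|-m)=2^mc_m. \tag{3.4}$$

For sharpness take $b=0$ and $a_i=(1,\eta i,\ldots,(\eta i)^{m-1})^{\mathrm T}$. Vandermonde matrices are non-singular, so as $\eta\to0$ the span of any $p$ of these vectors tends to the span of the first $p$ coordinate vectors. Let $w$ be coordinate vector number $\lfloor m/2\rfloor+1$. Then $h(P)$ tends to $1$ if $|P|>m/2$ and to $0$ otherwise, so (3.4) tends to equality. ∎

When $\kappa$ is bounded, the dependence on $m$ disappears.

THEOREM 3.3. *For every $w\in\mathbb R^m$ and $k\geqslant1$,*

$$\mathrm E\,(w^{\mathrm T}v^\sigma)^{2k}\leqslant\frac{(2k)!}{2^kk!}(\kappa\|w\|^2)^k,\qquad \mathrm E\exp(w^{\mathrm T}v^\sigma)\leqslant\exp(\tfrac12\kappa\|w\|^2). \tag{3.5}$$

*For every $b$ and $t>0$, the same bounds hold for $\dot x^\sigma(t)$ and for $(x^\sigma(t)-x^\sigma(0))/t$.*

PROOF. Let $\lambda$ and $\Lambda$ be the least and greatest eigenvalues of $G$. The vector $\ell_{P,j}n_{P,j}$ is a projection of $a_j$, and is also a combination of the $a_i$ in which $a_j$ has coefficient one. Hence $\lambda\leqslant\ell_{P,j}^2\leqslant\Lambda$. It follows that

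$$\sum_{j\notin P}(w^{\mathrm T}n_{P,j})^2\leqslant\lambda^{-1}\sum_j(a_j^{\mathrm T}(I-\Pi_P)w)^2\leqslant\kappa\|(I-\Pi_P)w\|^2.$$

The last expression in (2.1) gives $\|\Pi_Pw\|^2\geqslant\kappa^{-1}\sum_{j\in P}(w^{\mathrm T}n_{P,j})^2$. Thus, for every $P$,

$$\sum_j(w^{\mathrm T}n_{P,j})^2\leqslant S,\qquad S=\kappa\|w\|^2. \tag{3.6}$$

Now $\operatorname{tr}V_w^{2k}$ is a sum over closed walks $P_0,\ldots,P_{2k}=P_0$, in which a step from $P$ to $P\triangle j$ contributes the factor $w^{\mathrm T}n_{P,j}$. Each index is changed an even number of times, so the steps can be matched in pairs which change the same index. Fix one of the $(2k)!/(2^kk!)$ matchings. The walks compatible with it are parametrized by $P_0$ and one index for each pair.

By the Cauchy–Schwarz inequality, the absolute values of their contributions add up to at most $(\Sigma_1\Sigma_2)^{1/2}$. Here $\Sigma_1$ is the sum, over these walks, of the product of the squared factors of the earlier steps of the pairs, and $\Sigma_2$ is the corresponding sum for the later steps.

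Number the pairs in the order of their earlier steps, and call their indices $j_1,\ldots,j_k$. The earlier step of pair $l$ starts at a set determined by $P_0,j_1,\ldots,j_{l-1}$. Summing over $j_k,j_{k-1},\ldots,j_1$ in turn and using (3.6), we find $\Sigma_1\leqslant2^mS^k$. Reversing the walks gives the same bound for $\Sigma_2$. This proves the first inequality in (3.5).

The odd moments vanish because $v^{-\sigma}=-v^\sigma$, so the second inequality follows by summing the exponential series. The last assertion follows from Theorem 3.1(i). ∎

## 4. The reach of extrapolation

Multiplying all the constraints by one positive number does not alter the trajectories. We do this so that the eigenvalues of $G$ lie in $[\kappa^{-1/2},\kappa^{1/2}]$. The gradients of the $u_i$ and $g_i$ then have length at most $\kappa^{1/4}$. Define the *margin* of an orientation by

$$\delta_\sigma=\min_i\max(|u_i|,|g_i|),\quad\text{evaluated at }x^\sigma(0).$$

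It vanishes exactly when the problem is degenerate. If all constraints are active and the largest multiplier is one, then $1/\delta_\sigma$ agrees with the measure $\gamma$ of [9] to within a factor $\kappa^{1/2}$.

LEMMA 4.1. *Let $(x,t)$ be a complex solution of* (1.4). *Suppose that for each $i$ there is a non-zero $p_i\in\{u_i,g_i\}$ such that $\omega_i=t/p_i$ satisfies*

$$|\omega_i|\leqslant1,\qquad|\operatorname{Im}\omega_i|\leqslant\tfrac12\kappa^{-1/4}.$$

*Then the Jacobian of* (1.4) *is non-singular at $x$, and at this point the local holomorphic solution has $|\dot u_i|,|\dot g_i|\leqslant K$, where $K=8(\kappa m)^{1/2}$.*

PROOF. Let $q_i=\omega_i^2p_i$ be the other member of the pair $u_i,g_i$. Consider the linear system

$$\dot g=G\dot u,\qquad\dot q_i+\omega_i^2\dot p_i=2\tau\omega_i.$$

For $\tau=0$ it describes the kernel of the Jacobian, and for $\tau=1$ the derivative. Put $Z^2=\|\dot u\|^2+\|\dot g\|^2$. Since $-\operatorname{Re}\omega_i^2\leqslant(\operatorname{Im}\omega_i)^2$,

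$$\tfrac12\kappa^{-1/2}Z^2\leqslant\dot u^*G\dot u=\operatorname{Re}\sum_i\overline{\dot p_i}\,\dot q_i\leqslant\tfrac14\kappa^{-1/2}Z^2+2\tau m^{1/2}Z.$$

Hence $Z\leqslant K\tau$, which proves both assertions. ∎

THEOREM 4.1. *Consider problem* (1.3), *scaled as above. Let $0<\varepsilon<1$ and $L=\log(5000\kappa m^2/\varepsilon)$.*

(i) *Fix $t_0>0$ and put $R=t_0/(10\kappa L^{1/2})$. For all but at most $\varepsilon2^m$ orientations, $x^\sigma$ continues holomorphically to $|t-t_0|<R$, and every $\sigma_iu_i$ and $\sigma_ig_i$ has positive real part there.*

(ii) *Fix $\delta>0$ and put $R=\delta/(10\kappa L^{3/2})$. With at most $\varepsilon2^m$ exceptions, each orientation with $\delta_\sigma\geqslant\delta$ has a trajectory which is holomorphic in $r$ for $|r|<R^2$. In this disc every $u_i$ and $g_i$ stays within $\delta/2$ of its value at $r=0$.*

PROOF. We treat the two cases together, taking $t_0=0$ and $\delta_\sigma\geqslant\delta$ in (ii). Lemma 4.1 applies at $t_0$, so $x^\sigma$ has a holomorphic continuation near $t_0$ which is real for real $t$. In case (ii) it is even in $t$, by local uniqueness. Put

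$$\beta=\kappa^{3/4}(2L)^{1/2}>4,\qquad Y(x)=\max_i\max(|\operatorname{Im}u_i|,|\operatorname{Im}g_i|).$$

*Step 1: few solutions have large $Y$.* Let $w$ be any of the $4m$ vectors $\pm\nabla u_i$, $\pm\nabla g_i$. Apply Theorem 3.1(ii) with $\phi(y)=\exp(\beta\kappa^{-3/2}w^{\mathrm T}y)$. By (3.5) we have $\mathrm E\,\phi(v^\sigma)\leqslant e^L$, whereas $\phi(y)>e^{2L}$ if $w^{\mathrm T}y>\beta$. Hence, for each non-real $t$,

$$\#\{x:\ x\text{ solves (1.4) and }Y(x)>\beta|\operatorname{Im}t|\}\leqslant4me^{-L}2^m. \tag{4.1}$$

*Step 2: small $Y$ keeps the Jacobian non-singular.* Suppose that $x^\sigma$ is holomorphic, with $Y\leqslant2\beta R$, in a disc $|t-t_0|<\rho\leqslant R$. We show that Lemma 4.1 applies throughout this disc.

In case (i) we have $R<0.035\kappa^{-1/4}t_0$ and $2\beta R<0.283\kappa^{-1/4}t_0$. At each point let $p_i$ be the larger of $u_i,g_i$ in modulus. Then $|p_i|\geqslant|t|>0.965t_0$, and

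$$|\operatorname{Im}\omega_i|\leqslant(|\operatorname{Im}t|+|\operatorname{Im}p_i|)/|t|<\tfrac12\kappa^{-1/4}.$$

In case (ii) let $p_i$ be the member of the pair which is non-zero at $t=0$. Let $\rho'\leqslant\rho$ be the radius of the largest disc about $0$ in which $|p_i-p_i(0)|\leqslant\delta/2$ for all $i$. There $|\omega_i|\leqslant2R/\delta<\frac12\kappa^{-1/4}$, so $|\dot p_i|\leqslant K$. The bound on $\operatorname{Im}p_i$ and the Schwarz integral formula also give $|\dot p_i(t)|\leqslant4\beta R/(\rho'-|t|)$. Integrating along a radius and using $2\log K\leqslant L$, we get

$$|p_i-p_i(0)|\leqslant\int_0^R\min\Big(K,\frac{4\beta R}{s}\Big)ds\leqslant R+4\beta R\log K\leqslant\tfrac52\beta RL<0.36\,\delta.$$

By continuity $\rho'=\rho$, as required.

*Step 3: counting the failures.* Let $\rho$ be the largest radius for which the supposition of Step 2 holds. All the $u_i$ and $g_i$ are $K$-Lipschitz in this disc, so they extend continuously to its closure. The estimates of Step 2 persist on the boundary, and the implicit function theorem continues $x^\sigma$ to a larger disc. Consequently, if $\rho<R$, then $Y=2\beta R$ at some boundary point $t_*$. Since $Y=0$ at $t_0$, we also have $\rho\geqslant2\beta R/K$.

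Take a square lattice of mesh $R/(2K)$ through $t_0$. It has at most $(4K+1)^2\leqslant18K^2$ points within distance $R$ of $t_0$. The open disc of radius $R/(2K)$ touching $|t-t_0|=\rho$ internally at $t_*$ contains a lattice point $t'$. As $|t'-t_*|\leqslant R/K$,

$$Y(x^\sigma(t'))\geqslant2\beta R-R>\beta|\operatorname{Im}t'|.$$

In particular $x^\sigma(t')$ is not real, and so neither is $t'$.

Different orientations assigned to the same $t'$ give different solutions there. Otherwise local uniqueness and the identity theorem would make the two trajectories agree at $t_0$, which is impossible because $\sigma_i$ is the sign of $u_i+g_i$ at $t_0$. By (4.1), the fraction of orientations with $\rho<R$ is at most

$$18K^2\cdot4me^{-L}=4608\kappa m^2e^{-L}<\varepsilon.$$

*Step 4: the remaining assertions.* Let $\rho=R$. In case (i), $p_i$ makes an angle less than $0.31$ with the real axis, and $|\arg t^2|<0.08$. Thus neither $p_i$ nor $t^2/p_i$ has zero real part, and the real parts of $u_i$ and $g_i$ keep their signs. In case (ii), the bound for $p_i$ was proved in Step 2, and $|t^2/p_i|\leqslant2R^2/\delta\leqslant\delta/2$. Evenness in $t$ gives holomorphy in $r$. ∎

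REMARK 4.1. For the non-exceptional orientations in (ii), Cauchy's inequalities give, at $r=0$ and for all $k\geqslant1$,

$$\Big|\frac{d^ku_i}{dr^k}\Big|,\ \Big|\frac{d^kg_i}{dr^k}\Big|\leqslant k!\,C^k\delta^{-(2k-1)},\qquad C=100\kappa^2L^3. \tag{4.2}$$

This has the form proposed in Remark 3.3 of [9]. Theorem 4.2(i) below shows that an individual orientation can require $C$ to be at least of order $m^{1/2}$.

COROLLARY 4.1. *Let $\sigma$ satisfy the conclusion of Theorem* 4.1(i), *and let $t,t_1,\ldots,t_s$ be real and within $R/5$ of $t_0$. Let $\hat x$ be the value at $t$ of the polynomial of degree less than $s$ which interpolates $x^\sigma$ at the $t_j$, repeated nodes being allowed. Then every $u_i(\hat x)$ and $g_i(\hat x)$ has relative error at most $5\cdot2^{-s}$.*

PROOF. Let $F$ be $\sigma_iu_i$ or $\sigma_ig_i$ along the trajectory. The error is $F^{(s)}(\xi)\prod_j(t-t_j)/s!$ for some real $\xi$ within $R/5$ of $t_0$. Since $\operatorname{Re}F>0$, Carathéodory's coefficient inequality gives $|F^{(s)}(\xi)|/s!\leqslant2F(\xi)(4R/5)^{-s}$. Harnack's inequality gives $F(\xi)\leqslant\frac94F(t)$. Finally, $\prod_j|t-t_j|\leqslant(2R/5)^s$. ∎

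REMARK 4.2. If $s\geqslant\log_2(100m^{1/2})$, then $\hat x$ is strictly feasible and

$$\sum_i(u_i(\hat x)g_i(\hat x)/t^2-1)^2\leqslant\tfrac1{16}. \tag{4.3}$$

This is the usual kind of neighbourhood in which Newton's method converges quadratically. With all nodes at $t_0$ and $t=t_0-R/5$, one extrapolation followed by a minimization reduces $\log r$ by at least $1/(25\kappa L^{1/2})$.

Given $m\geqslant2$ and $T\geqslant1$, take $\varepsilon=(\kappa mT)^{-2}$ and add the exceptional fractions along this fixed sequence of parameters. For all but a fraction $O(1/m)$ of the orientations, $r$ is then reduced by the factor $e^{-T}$ in

$$O\big(\kappa T(\log(\kappa mT))^{1/2}\big)$$

extrapolations of degree $O(\log m)$, each satisfying (4.3). No margin is required.

REMARK 4.3. For the tangent predictor $\hat x=x-\theta r\,dx/dr$ we have $u_i(\hat x)g_i(\hat x)=(1-\theta)r+\frac14\theta^2r\dot u_i\dot g_i$. Theorem 3.3 gives $\mathrm E\sum_i(\dot u_i\dot g_i)^2\leqslant3\kappa^3m$. Thus a relative step $\theta$ of order $\kappa^{-3/4}m^{-1/4}$ keeps the relative residual bounded in mean square. The exponent $1/4$ is the one anticipated in [13].

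We finish by showing that neither the exceptional orientations nor the factor $L^{1/2}$ can be dispensed with.

THEOREM 4.2. *For every sufficiently large $m$, each of the following occurs for some problem* (1.3) *with unit vectors $a_i$ and $\kappa=3$.*

(i) *For $\sigma=(1,\ldots,1)$ all optimal multipliers equal one, so that $\gamma=1$, but the Taylor series in $r$ at $r=0$ has radius of convergence at most $2m^{-1/2}$.*

(ii) *For $\sigma=(1,\ldots,1)$ the Taylor series in $t$ at $t=1$ has radius at most $4(m-1)^{-1/2}$.*

(iii) *For a fraction $1-o(1)$ of the orientations, the Taylor series at $t=1$ has radius $O((\log m)^{-1/2})$.*

PROOF. Let $m=k+1$ and number the constraints $0,\ldots,k$. Let $G$ have unit diagonal, $G_{0j}=G_{j0}=\frac12k^{-1/2}$ for $j\geqslant1$, and no other non-zero entries. Its eigenvalues are $\frac12$, $1$ and $\frac32$. Take $b_j=b_1$, $u_j=y$ and $g_j=z$ for all $j\geqslant1$. The equations become

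$$g_0=u_0+\tfrac12k^{1/2}y-b_0,\qquad z=y+\tfrac12k^{-1/2}u_0-b_1,\qquad u_0g_0=yz=r.$$

The error terms below are holomorphic, and the estimates uniform, for $(U,s)$ in any fixed bounded subset of $\mathbb C^2$.

For (i) take $b=G(1,\ldots,1)^{\mathrm T}$. Then

$$g_0=\tfrac34(u_0-1)+\tfrac12k^{1/2}z,\qquad y=1+z-\tfrac12k^{-1/2}(u_0-1).$$

Put $u_0=k^{-1/4}U$ and $r=\frac32k^{-1/2}(1+k^{-1/4}s)$. The equation $yz=r$ has a root $z=r(1+O(k^{-1/2}))$, and with this root $u_0g_0=r$ reads

$$U(U+s)=2+O(k^{-1/4}). \tag{4.4}$$

For (ii) take $b_0=\frac12k^{1/2}$ and $b_1=0$. Put $u_0=U$ and $t=1+2k^{-1/2}s$. Now $yz=t^2$ has a root $y=t-\frac14k^{-1/2}U+O(k^{-1})$, and the remaining equation reads

$$U(\tfrac78U+s)=1+O(k^{-1/2}). \tag{4.5}$$

The limiting quadratics have branch points at $s=\pm i\sqrt8$ and $s=\pm i\sqrt{7/2}$, inside the discs $|s|<3$ and $|s|<2$ respectively. In each disc choose a loop from $s=0$ which goes once round just one branch point. The limiting roots are simple along the loop, and the positive root returns as the negative one. By Rouché's theorem and compactness, the same is true of the nearby roots of (4.4) and (4.5) when $k$ is large. The positive root makes all the $u_i$ and $g_i$ positive, so it represents the trajectory. The trajectory therefore has no holomorphic continuation to the whole disc. This proves (i) and (ii).

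For (iii) take $k+1=\lfloor\frac12\log_2m\rfloor$. Form the orthogonal sum of $\lfloor m/(k+1)\rfloor$ copies of the example in (ii), and complete it with orthonormal constraints. The copies are oriented independently, and each has all its signs positive with probability at least $m^{-1/2}$. With probability tending to one this happens for some copy, and the radius is then at most $4k^{-1/2}$. ∎

Thus, for fixed $\kappa$ and $\varepsilon$, the order in $m$ of Theorem 4.1(i) cannot in general be improved. We do not claim that the power of $L$ in Theorem 4.1(ii), or the powers of $\kappa$, are best possible.

## Appendix

Let $f(x,\alpha)$ and the $g_i(x,\alpha)$ be real analytic near $(x^*,0)$, where $x\in\mathbb R^n$ and $\alpha$ is a finite vector of parameters. Suppose that for $\alpha=0$ the point $x^*$ is a regular solution of (1.1), with multipliers $u^*$ and degenerate constraints $1,\ldots,d$, where $d\geqslant1$. The eigenvalue representation persists, although the matrices need no longer be affine in $t$.

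THEOREM A.1. *For small real $\alpha$ and small $t=r^{1/2}>0$, the system* (1.2) *has exactly $2^d$ solutions $(x^\sigma,u^\sigma)$ near $(x^*,u^*)$, one for each pattern of signs of $g_1,\ldots,g_d$. There are real symmetric $2^d\times2^d$ matrices $H_w(t,\alpha)$, linear in $w\in\mathbb R^n$ and analytic in a full neighbourhood of $(t,\alpha)=(0,0)$, which commute for fixed $(t,\alpha)$, are diagonal for $t=0$, and have eigenvalues $w^{\mathrm T}x^\sigma$ for $t>0$.*

PROOF. Put $z=(u_1,\ldots,u_d)$. By regularity and the implicit function theorem, the equations (1.2) other than $u_ig_i=t^2$, $i\leqslant d$, determine $x$ and the other multipliers as analytic functions of $(z,t,\alpha)$. Let $h_i(z,t,\alpha)$ be the resulting value of $g_i$. It remains to solve

$$F_i=z_ih_i(z,t,\alpha)-t^2=0,\qquad i=1,\ldots,d. \tag{A.1}$$

At the origin $h=0$ and $\partial h/\partial z=M$, where

$$M=AZ(Z^{\mathrm T}CZ)^{-1}Z^{\mathrm T}A^{\mathrm T}.$$

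Here $C$ is the Hessian of the Lagrangian, and the rows of $A$ are the degenerate gradients. The columns of $Z$ form a basis of the subspace annihilated by the gradients with positive multipliers. Regularity makes $M$ positive definite.

The principal minors of $M$ do not vanish, so the leading forms $z_i(Mz)_i$ have no common complex zero except $z=0$. Hence, for $(t,\alpha)=0$, the origin is an isolated zero of $F$ of multiplicity $2^d$. For small $(t,\alpha)$ there are therefore $2^d$ complex zeros nearby, counted with multiplicity.

Choose $\eta>0$ with $\|I-\eta M\|<1$. For $\sigma\in\{-1,1\}^d$ consider the map

$$z_i\mapsto\tfrac12\big(s_i+\sigma_i(s_i^2+4\eta t^2)^{1/2}\big),\qquad s=z-\eta h(z,t,\alpha).$$

Each component is a 1-Lipschitz function of $s_i$. Thus, for small real $(t,\alpha)$, the map is a contraction of a small real ball into itself. For $t>0$ its fixed point $z^\sigma$ solves (A.1) and has signs $\sigma$. These $2^d$ points account for all the zeros, which are consequently simple.

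At $z^\sigma$ put $y_i=z_i/t=t/h_i$. Then

$$\det\frac{\partial F}{\partial z}=W\prod_ih_i,\qquad W=\det\Big(I+\operatorname{diag}(y_i^2)\frac{\partial h}{\partial z}\Big).$$

We have $W>0$, because the principal minors of $\partial h/\partial z$ are positive near the origin. Define a square matrix $\Psi$ by $\Psi_{P,\sigma}=W^{-1/2}\prod_{i\in P}y_i$, evaluated at $z^\sigma$, for $P\subset\{1,\ldots,d\}$. For an analytic function $\phi(z,t,\alpha)$ put $\Gamma[\phi]=\Psi\operatorname{diag}(\phi(z^\sigma,t,\alpha))\Psi^{\mathrm T}$. Its entries are

$$\Gamma[\phi]_{P,Q}=t^{|P\triangle Q|}\sum_\sigma\left.\frac{\phi\prod_{i\in P\cap Q}z_i\prod_{i\notin P\cup Q}h_i}{\det(\partial F/\partial z)}\right|_{z^\sigma}. \tag{A.2}$$

We use two standard properties of local residues [8, Chapter 5].

(a) For holomorphic $N$, the sum of the residues of $N\,dz/(F_1\cdots F_d)$ at the zeros near the origin is an integral over a fixed cycle, and so is holomorphic in $(t,\alpha)$. At a simple zero the residue is $N/\det(\partial F/\partial z)$.

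(b) If $F_i=c_i\tilde F_i$ and both systems have an isolated zero at the origin, then $N\prod c_i\,dz/\prod F_i$ and $N\,dz/\prod\tilde F_i$ have the same residue there.

By (a) and (A.2), $\Gamma[\phi]$ extends analytically to a neighbourhood of $(t,\alpha)=0$ and is diagonal for $t=0$. At $(t,\alpha)=0$ apply (b), with $\tilde F_i=h_i$ for $i\in P$ and $\tilde F_i=z_i$ otherwise. This gives $\Gamma[1]_{P,P}=1/\det M_{PP}>0$. Thus $\Gamma[1]$ is positive definite near the origin, and

$$H_w=\Gamma[1]^{-1/2}\,\Gamma[w^{\mathrm T}x]\,\Gamma[1]^{-1/2}$$

is symmetric and analytic there, and diagonal for $t=0$.

For $t>0$ the square matrix $O=\Gamma[1]^{-1/2}\Psi$ satisfies $OO^{\mathrm T}=I$, and $H_w=O\operatorname{diag}(w^{\mathrm T}x^\sigma)O^{\mathrm T}$. This identifies the eigenvalues and shows that the matrices commute for $t>0$. They commute throughout the neighbourhood by analyticity. ∎
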